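# Estimation of $q$ for $\ell_q$-minimization with a tight frame: recovery of most signals beyond the sharp D-RIP bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which $q$ the $\ell_q$-minimization method recovers a signal that is nearly $s$-sparse in a tight frame of $d$ vectors. Guarantees for all signals are limited by a known sharp bound on the D-RIP constant $\delta_{2s}$, which forces $q=O(1-\delta_{2s})$ for large $s$. We show that the usual error bound survives past this limit if a small set of signals is excluded.

The frame, the measurement matrix and the index set of the $s$ coefficients are fixed. The signal ranges over a $k$-dimensional ball on which these coefficients determine it. For any order $M\ge 2s-k+1$ and any $\delta_M<1$, we give an explicit $q_0>0$ such that all but a prescribed fraction of the ball is robustly recovered for every $q\in(0,1]$ below $q_0$. For $k=s$, order $s+1$ is therefore enough. For $k=s$, order $2s$ and a ball of fixed relative size, $q_0$ is at least of order $1/\ln\frac{d}{s(1-\delta_{2s})}$, with exceptional fraction $e^{-s}$.

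Over the class of all tight frames, the order $2s-k+1$ is optimal. For fixed $d\ge M+k$, the best $q_0$ over this class is asymptotic to $2\ln\frac{M+k-s}{s}\big/\ln\frac1{1-\delta_M}$ as $\delta_M\to1$.

**Keywords:** Compressed sensing; Tight frame; $\ell_q$-minimization; Restricted isometry property

## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ is to be reconstructed from a matrix $A\in\mathbb R^{n\times N}$ and data $y$ with $\|Ax-y\|_2\le\epsilon$. When $n<N$, this requires a structural assumption on $x$. We assume that its coefficients in a tight frame are sparse or nearly sparse.

**Definition 1** (Tight frame) A matrix $D\in\mathbb R^{N\times d}$ is a tight frame if $DD^*=I$.

For $0<q\le1$, the $\ell_q$-minimization method returns a solution

$$\hat x\in\arg\min_{\tilde x\in\mathbb R^N}\big\{\|D^*\tilde x\|_q:\ \|A\tilde x-y\|_2\le\epsilon\big\}.\tag{1}$$

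It is usually analyzed under the following condition of Candès, Eldar, Needell and Randall.

**Definition 2** (D-RIP) [5] The matrix $A$ satisfies the D-RIP of order $M$ with constant $\delta\in(0,1)$, written $\delta_M\le\delta$, if

$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2$$

for every $v\in\mathbb R^d$ with at most $M$ nonzero entries.

The goal is an error bound of the form

$$\|\hat x-x\|_2\le C_0\epsilon+C_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}}.\tag{2}$$

For $q=1$, this was proved in [5] under $\delta_{2s}<0.08$, and Zhang and Li [17] reached the condition $\delta_{2s}<\sqrt2/2$. Li and Lin [9] showed that $\delta_{2s}<1/2$ gives (2) for all $q$ below some $q_0$. Liang, Zhang and Zhang [10] took up the estimation of $q_0$ and obtained $q_0=2/3$ under the same condition.

The sharp condition of order $2s$ is due to Zhang and Li [18]. It was proved for $D=I$ and is quoted for tight frames in [10]:

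$$\delta_{2s}<\frac{\eta_q}{2-q-\eta_q},\qquad\text{where }\eta_q>0\text{ solves }\ \frac q2\eta^{2/q}+\eta-1+\frac q2=0.\tag{3}$$

The examples of Davies and Gribonval [7] show that (3) cannot be relaxed if all signals and all $s$ are to be covered. Small values of $q$ do handle every $\delta_{2s}<1$; for $D=I$, see Sun [14] and the earlier works [8, 11]. However, (3) admits only $q\lesssim3.59(1-\delta_{2s})$ as $\delta_{2s}\to1$; see [14].

Below order $2s$, the condition $\delta_M<1$ gives no guarantee for all signals, whatever the method. We recall the standard example (cf. [4]). Let $D=I$, let $g\in\mathbb R^{2s}$ have $s$ entries $1$ and $s$ entries $-1$, and let $M<2s$. The orthogonal projection onto $g^\perp$ keeps at least the fraction $1-M/(2s)$ of the squared norm of an $M$-sparse vector. A multiple of this projection thus has $\delta_M\le M/(4s-M)$. Yet the positive and negative parts of $g$ are $s$-sparse and have the same measurements.

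These obstructions involve special signals. Indeed, it is well known that $s+1$ generic measurements identify almost every $s$-sparse vector; see [3] and the theory of analog compression [1, 15]. That principle motivates our work, but it gives neither a range of $q$ for (1) nor the bound (2) for a given D-RIP matrix.

This paper estimates $q_0$ when a small fraction of the signals may be excluded. The frame, the matrix and the index set are deterministic. The signal ranges over a $k$-dimensional ball, $k\le s$, subject to the nondegeneracy condition (10) below. The results are as follows.

- Any $\delta_M<1$ with $M\ge2s-k+1$ gives the error bound for most signals in the ball, with an explicit $q_0$ (Theorems 10 and 11).
- For $M=2s$ and $k=s$, the range $q=O(1-\delta_{2s})$ of (3) is replaced, for most signals, by one that shrinks only logarithmically in $1-\delta_{2s}$. It also depends logarithmically on $d/s$ and on the relative size of the ball (Theorem 13).
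- Over all tight frames, the order $2s-k+1$ is optimal. So is the leading term of $q_0$ as $\delta_M\to1$, provided $d\ge M+k$. The dependence on $d$ cannot be removed in general (Theorem 15).

These results extend the known guarantees into ranges where recovery of all signals is impossible. For moderate $\delta_{2s}$, condition (3) still gives the larger range of $q$.

Section 2 contains the lemmas. The theorems are stated in Sect. 3 and proved in Sect. 4, and Sect. 5 concludes.

**Notations:** $\Sigma_j$ is the set of vectors in $\mathbb R^d$ with at most $j$ nonzero entries. For an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The vector $v_{\max(j)}$ keeps $j$ entries of $v$ of largest magnitude. The magnitudes of the entries of $v$, in nonincreasing order, are $v_1^\downarrow\ge v_2^\downarrow\ge\cdots$. As in the cosparse model [12], we use the subspace

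$$V_S=\{x\in\mathbb R^N:\ \operatorname{supp}(D^*x)\subset S\}.$$

Throughout, $D$ is a tight frame, $1\le s\le M\le d$, $0<q\le1$, and

$$K=\frac{1+\delta}{1-\delta}.$$

## 2 Some useful lemmas

We first pass to the coefficient space. The next lemma is a matrix form of the tight frame identities used in [2, 9].

**Lemma 3** *Suppose that $\delta_M\le\delta$, and put*

$$B=\begin{pmatrix}AD\\ I-D^*D\end{pmatrix}.$$

*Then $(1-\delta)\|v\|_2^2\le\|Bv\|_2^2\le(1+\delta)\|v\|_2^2$ for $v\in\Sigma_M$. Moreover, $\|BD^*x\|_2=\|Ax\|_2$ for $x\in\mathbb R^N$.*

*Proof* The matrix $D^*D$ is an orthogonal projection, and $\|D^*Dv\|_2=\|Dv\|_2\le\|v\|_2$. Hence

$$\|Bv\|_2^2-\|v\|_2^2=\|ADv\|_2^2-\|Dv\|_2^2 .$$

For $v\in\Sigma_M$, the right side has absolute value at most $\delta\|v\|_2^2$. The last assertion follows from $DD^*=I$. □

**Lemma 4** ([4, 16]) *If $\|f\|_\infty\le b$ and $\|f\|_1\le Mb$, then $f$ is a convex combination of $M$-sparse vectors whose entries have magnitude at most $b$.*

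The next inequality compares a sparse vector $z$ with an arbitrary vector $v$. Unlike a null space property, it retains information about $z$.

**Lemma 5** *Let $s<m\le M$, $z\in\Sigma_s$ and $v\in\mathbb R^d$. Put $r=v_{\max(m-1)}$, $f=v-r$, and*

$$b=\max\Big\{\|f\|_\infty,\frac{\|f\|_1}{M}\Big\},\qquad H=\frac{\min\{\|z-r\|_2,\|z\|_2\}}{\sqrt s}.$$

*Then*

$$\|v\|_q^q-\|z\|_q^q\ge mb^q-s(b+H)^q.\tag{4}$$

*Proof* Let $a=v_m^\downarrow=\|f\|_\infty$ and $g_i=\max\{z_i^\downarrow-v_i^\downarrow,0\}$ for $i\le s$. Since $s\le m-1$, we have $v_i^\downarrow=r_i^\downarrow$ for these $i$. The rearrangement inequality gives

$$\|g\|_2\le\|z^\downarrow-r^\downarrow\|_2\le\|z-r\|_2 .$$

Also $\|g\|_2\le\|z\|_2$. The mean of $g_1,\dots,g_s$ is therefore at most $H$.

The function $t\mapsto(t+g_i)^q-t^q$ is nonincreasing on $[0,\infty)$, and $v_i^\downarrow\ge a$ for $i\le s$. Together with Jensen's inequality, this yields

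$$\sum_{i\le s}\big[(z_i^\downarrow)^q-(v_i^\downarrow)^q\big]\le\sum_{i\le s}\big[(a+g_i)^q-a^q\big]\le s(b+H)^q-sa^q .$$

It remains to check that $sa^q+\sum_{i>s}(v_i^\downarrow)^q\ge mb^q$. If $b=a$, this holds because $v_i^\downarrow\ge a$ for $i\le m$. If $b>a$, then $a>0$ and $\|f\|_1=Mb$, so

$$\sum_{i>s}(v_i^\downarrow)^q\ge\|f\|_q^q\ge a^{q-1}\|f\|_1\ge Mb^q\ge mb^q.$$

This proves (4). □

To use (4), we need to bound $H$ by the measurements. This leads to the following notion.

**Definition 6** Suppose that $\delta_M\le\delta$. Let $|S|=s<m\le M$ and $0<\tau\le1$. A signal $x$ is *$(m,\tau)$-separated on $S$* if $z=(D^*x)_S$ satisfies

$$\|B(z-r)\|_2\ge\tau\sqrt{1-\delta}\,\min\{\|z-r\|_2,\|z\|_2\}\qquad\text{for all }r\in\Sigma_{m-1}.\tag{5}$$

The vector $z-r$ may have more than $M$ nonzero entries, so (5) does not follow from Lemma 3. We will prove it for most signals with a volume estimate.

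**Lemma 7** *Let $Y$ be a ball of radius $R$ in a $k$-dimensional Euclidean space, and let $U$ be a subspace of dimension $j\ge1$. Let $\Phi$ be an affine map into a Euclidean space, whose linear part $\Phi_0$ satisfies $\|\Phi_0u\|_2\ge\alpha\|u\|_2$ on $U$, with $\alpha>0$. Then, for $\xi>0$,*

$$\frac{\operatorname{vol}\{x\in Y:\|\Phi x\|_2<\alpha R\xi\}}{\operatorname{vol}Y}\le\Big(\frac{ek}{j}\Big)^{j/2}\xi^j .$$

*Proof* On a translate of $U$, let $x_0$ minimize $\|\Phi x\|_2$. Then $\Phi x_0\perp\Phi_0U$, so $\|\Phi(x_0+u)\|_2\ge\alpha\|u\|_2$ for $u\in U$. The set in question thus meets each translate of $U$ inside a $j$-dimensional ball of radius $R\xi$.

Let $\omega_i$ be the volume of the unit ball of $\mathbb R^i$, with $\omega_0=1$. By Fubini's theorem, the ratio is at most $\xi^j\omega_j\omega_{k-j}/\omega_k$. This settles the case $j=k$. For $j<k$, the unit ball of $\mathbb R^k$ contains the product of a $j$-ball of radius $\sqrt{j/k}$ and a $(k-j)$-ball of radius $\sqrt{1-j/k}$. Hence

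$$\frac{\omega_j\omega_{k-j}}{\omega_k}\le\Big(\frac kj\Big)^{j/2}\Big(1+\frac j{k-j}\Big)^{(k-j)/2}\le\Big(\frac{ek}j\Big)^{j/2},$$

as required. □

The last two lemmas serve to prove optimality.

**Lemma 8** *Let $1\le k\le s\le M\le\nu$ and $L=\nu+k-s$, and assume $L\ge s$ and $d\ge s+L$. Let $Q\in\mathbb R^{\nu\times s}$ and $0<\gamma\le\Gamma$ satisfy*

$$\gamma\|(u,w)\|_2\le\|Qu-w\|_2\le\Gamma\|(u,w)\|_2\quad\text{for all $M$-sparse }(u,w)\in\mathbb R^s\times\mathbb R^\nu.\tag{6}$$

*Put $W=\{u\in\mathbb R^s:(Qu)_i=0\text{ for }i>L\}$, and assume $\sqrt K\ge\Gamma/\gamma$.*

*Then, for $D=I_d$, there is a matrix $A$ with $\delta_M\le\delta$ and the following property. Let $c,s'>0$, and suppose that $0\ne u\in W$ has at least $s'$ entries of magnitude at least $c\|u\|_2/\sqrt s$. If*

$$q\ln\frac{c\gamma\sqrt K}{\Gamma^2}>\ln\frac L{s'},\tag{7}$$

*then $x=(u,0)\in\mathbb R^d$ does not solve (1) with $y=Ax$ and $\epsilon=0$.*

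*Proof* Put $\beta=\Gamma/(\gamma\sqrt K)\le1$, and let $I_{\nu,L}$ consist of the first $L$ columns of $I_\nu$. Define

$$A=\frac{\sqrt{1+\delta}}{\Gamma}\begin{pmatrix}\beta Q&-I_{\nu,L}&0\\0&0&\Gamma I_{d-s-L}\end{pmatrix}.$$

By (6), for $0\ne v\in\Sigma_M$ the ratio $\|Av\|_2^2/\|v\|_2^2$ lies between $(1+\delta)\beta^2\gamma^2/\Gamma^2=1-\delta$ and $1+\delta$.

For $u\in W$, the vector $x'=(0,-\beta I_{\nu,L}^*Qu,0)$ satisfies $Ax'=Ax$. Since $s\le M$, (6) gives $\|Qu\|_2\le\Gamma\|u\|_2$. Hölder's inequality, the assumption $L\ge s$ and (7) now give

$$\|x'\|_q^q\le L\Big(\frac{\beta\Gamma\|u\|_2}{\sqrt s}\Big)^q<s'\Big(\frac{c\|u\|_2}{\sqrt s}\Big)^q\le\|x\|_q^q.$$

So $x$ is not a minimizer. □

**Lemma 9** *Fix $t\ge1$ and $0<\eta<1$. Let $M=\lceil ts\rceil$ and $\nu=M+\lceil\eta s\rceil$, and let $Q\in\mathbb R^{\nu\times s}$ have independent $\mathcal N(0,1/s)$ entries. There are $\gamma,\Gamma>0$, depending only on $t$ and $\eta$, such that (6) holds with probability tending to one as $s\to\infty$.*

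*Proof* We use the standard net argument. The operator norm of a $\nu\times s$ standard Gaussian matrix exceeds $\sqrt\nu+\sqrt s+a$ with probability at most $e^{-a^2/2}$ [6]. Hence $\|Q\|\le\Gamma_0:=\sqrt{t+\eta}+2$ with probability tending to one. Put $\Gamma=\Gamma_0+1$, $j=\lceil\eta s\rceil$ and $C=\Gamma\sqrt{e/\eta}$.

Take a nonempty set $I$ of columns, a set $J$ of $|I|+j$ rows, and a unit vector $u$ supported on $I$. We bound the Gaussian density by its maximum and use $\omega_i\le(2\pi e/i)^{i/2}$ and $|J|\ge\eta s$. For $0<\zeta<1/C$, this gives

$$\mathbb P\big(\|(Qu)_J\|_2\le\Gamma\zeta\big)\le(C\zeta)^{|I|+j}.$$

The unit sphere of $\mathbb R^I$ has a $\zeta$-net of at most $(3/\zeta)^{|I|}$ points. The sum of these probabilities over all $I$, $J$ and net points is at most

$$2^{s+\nu}(3C)^s(C\zeta)^{\eta s}.$$

This tends to zero for a sufficiently small $\zeta=\zeta(t,\eta)$. Passing from the net to the sphere costs at most $\Gamma_0\zeta$. So, with probability tending to one, $\|(Qu)_J\|_2\ge\zeta\|u\|_2$ for all such $I,J$ and all $u$ supported on $I$.

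If $(u,w)$ is $M$-sparse, then $w$ vanishes on at least $|\operatorname{supp}u|+j$ rows. Therefore $\|Qu-w\|_2\ge\zeta\|u\|_2$. Also $\|w\|_2\le\|Qu-w\|_2+\Gamma_0\|u\|_2$. The lower bound in (6) follows with $\gamma=(1+\Gamma/\zeta)^{-1}$, and the upper bound follows from $\|Q\|\le\Gamma_0$. □

## 3 Main results

We begin with an error bound for separated signals. It allows any D-RIP constant below one.

**Theorem 10** *Suppose that $\delta_M\le\delta<1$ and $|S|=s<m\le M$. Let $x$ be $(m,\tau)$-separated on $S$, and let $\|Ax-y\|_2\le\epsilon$. Put*

$$\Lambda=\frac1\tau\sqrt{\frac{KM}{s}},\qquad q_0=\frac{\ln(m/s)}{\ln(1+\Lambda)}.\tag{8}$$

*Then, for every $q\in(0,1]$ with $q<q_0$, every solution $\hat x$ of (1) satisfies*

$$\|\hat x-x\|_2\le C_0\epsilon+C_1\frac{\|D^*x-(D^*x)_S\|_q}{s^{1/q-1/2}}.\tag{9}$$

*Here, with $\sigma=(1+\Lambda)(s/m)^{1/q}<1$,*

$$C_0=\frac{8\sqrt K}{\tau\sqrt{1-\delta}\,(1-\sqrt\sigma)},\qquad C_1=4\sqrt K\Big(\frac2{1-\sigma^{q/2}}\Big)^{1/q}.$$

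When $S$ indexes the $s$ largest coefficients of $x$, inequality (9) is exactly of the form (2). For $x\in V_S$ and $\epsilon=0$, it gives exact recovery.

We now specify what is meant by most signals. Fix $S$ with $|S|=s$. Let $V\subset\mathbb R^N$ be a subspace of dimension $k\ge1$ such that, for some $\theta>0$,

$$\|(D^*v)_S\|_2\ge\theta\|v\|_2\qquad\text{for all }v\in V.\tag{10}$$

Necessarily $k\le s$ and $\theta\le1$. For an arbitrary center $\bar x\in\mathbb R^N$ and radius $R>0$, define the ball $Y$ and its relative size $\rho$ by

$$Y=\{\bar x+v:\ v\in V,\ \|v\|_2\le R\},\qquad\rho=\frac{\theta R}{\|\bar x\|_2+R}.\tag{11}$$

Any nonzero subspace of $V_S$ satisfies (10) with $\theta=1$. If the $s$ frame vectors indexed by $S$ are linearly independent, their span satisfies (10) with $k=s$ and with $\theta$ equal to their least singular value.

**Theorem 11** *Let $S,V,Y,\rho$ be as in (10) and (11), and suppose that*

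$$\delta_M\le\delta<1,\qquad M\ge2s-k+1.$$

*Choose $p\in(0,1)$ and an integer $j$ with $1\le j\le\min\{k,\,M+k-2s\}$. Put*

$$m=M+k+1-s-j,\qquad\tau=\rho\sqrt{\frac j{ek}}\left(\frac{p}{\binom d{m-1}}\right)^{1/j}.$$

*Then every $x\in Y$ outside a set of relative volume at most $p$ is $(m,\tau)$-separated on $S$. For these signals, (9) holds for all $y,\epsilon$ with $\|Ax-y\|_2\le\epsilon$ and all $q\in(0,1]$ below*

$$q_0=\frac{\ln(m/s)}{\ln\left(1+\dfrac1\rho\sqrt{\dfrac{ekMK}{js}}\left(\dfrac1p\dbinom d{m-1}\right)^{1/j}\right)}.\tag{12}$$

*Remark 12* The exceptional set does not depend on $q$ or on the noise. Letting $p\to0$ shows that almost every $x\in Y$ has a positive $q_0$ of its own. For $k=s$, this needs only $\delta_{s+1}<1$.

The ball may be small and may be centered at a signal for which recovery fails, since $\rho$ enters (12) only through a logarithm. This viewpoint is borrowed from smoothed analysis [13].

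At the customary order $2s$, the estimate takes a simple form.

**Theorem 13** *Let $S,V,Y,\rho$ be as in (10) and (11), with $k=s$, and suppose that $\delta_{2s}\le\delta<1$. Then, for all $x\in Y$ outside a set of relative volume at most $e^{-s}$, the bound (9) holds for every*

$$0<q\le q_1:=\frac{\ln(3/2)}{\ln\dfrac{700\,(d/s)^3}{\rho\sqrt{1-\delta}}}.\tag{13}$$

*The constants $C_0,C_1$ are bounded in terms of $q$, $\delta$, $\rho$ and $d/s$ alone.*

*Remark 14* Take $d=10s$ and $\rho=1$. For $\delta=1-10^{-3}$, we get $q_1\approx0.024$, whereas (3) allows $q$ only up to about $0.0036$. For $\delta=1-10^{-6}$, the two values are about $0.020$ and $3.6\cdot10^{-6}$.

The gain is not explained by the bound on $d/s$, as a variant of the example in [7] shows. Let $qs\ge1$, $L=\lfloor(1+q)s\rfloor$ and $b=(1+q)^{-1/q}\ge1/e$, so that $Lb^q\le s$. Let $g$ have $s$ entries $1$ and $L$ entries $-b$. The projection onto $g^\perp$ keeps at least the fraction

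$$\frac{(L-s)b^2}{s+Lb^2}\ge\frac q{4e^2}\ge\frac q{30}$$

of the squared norm of a $2s$-sparse vector. A multiple of it therefore has $\delta_{2s}\le1-q/30$. But the positive part of $g$ is not the unique minimizer for its own data. Hence, for $d\ge3s$, a guarantee for all signals under $\delta_{2s}\le\delta$ requires $q<\max\{1/s,\,30(1-\delta)\}$.

To discuss optimality, fix $1\le k\le s\le M\le d$ and $\delta,p\in(0,1)$. Consider all choices of a tight frame $D$ with $d$ vectors, a matrix $A$ with $\delta_M\le\delta$, a set $S$ of size $s$, and a $k$-dimensional subspace $V\subset V_S$. Call $q$ *admissible* if, for every such choice, all $x$ in the unit ball of $V$ outside a set of relative volume at most $p$ are the unique solution of (1) with $y=Ax$ and $\epsilon=0$. Put

$$q^*=\sup\{\bar q\in[0,1]:\ \text{every }q\in(0,\bar q)\text{ is admissible}\}.$$

Whenever Theorem 11 applies, it gives $q^*\ge\min\{1,q_0\}$, with $\rho=1$ in (12).

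**Theorem 15** *Fix $p\in(0,1)$.*

*(i) If $M\le2s-k$ and $d\ge2s$, then $q^*=0$ for all $\delta$ sufficiently close to $1$. In fact, no $q\in(0,1]$ is then admissible.*

*(ii) If $M\ge2s-k+1$ and $d\ge M+k$ are fixed, then*

$$\lim_{\delta\to1}q^*\ln\frac1{1-\delta}=2\ln\frac{M+k-s}{s}.$$

*(iii) Let $0<\kappa\le1$ and $2<t+\kappa<\lambda$. Put $M=\lceil ts\rceil$, $k=\lceil\kappa s\rceil$ and $d=\lceil\lambda s\rceil$. Then both $\liminf_{s\to\infty}q^*$ and $\limsup_{s\to\infty}q^*$ equal*

$$\frac{2\ln(t+\kappa-1)+o(1)}{\ln\frac1{1-\delta}}\qquad\text{as }\delta\to1.$$

*(iv) Let $k=s$ and $s<M\le2s-3$ be fixed. There is $\delta_0<1$ such that, for each fixed $\delta\in[\delta_0,1)$, the product $q^*\ln d$ stays between two positive constants as $d\to\infty$.*

*Remark 16* For $M=2s$ and $k=s$, parts (ii) and (iii) give the asymptotic value $\ln4/\ln\frac1{1-\delta}$, to be compared with $3.59(1-\delta)$ from (3). The counterexamples behind Theorem 15 use $D=I$. A particular redundant frame may admit a larger range of $q$.

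## 4 Proof of main results

### 4.1 Proof of Theorem 10

*Proof* Put

$$z=(D^*x)_S,\qquad w=D^*x-z,\qquad h=D^*(\hat x-x),\qquad v=z+h=D^*\hat x-w.$$

Then $\|h\|_2=\|\hat x-x\|_2$, and Lemma 3 gives $\|Bh\|_2\le2\epsilon$. Since $x$ is feasible in (1),

$$\|v\|_q^q\le\|D^*\hat x\|_q^q+\|w\|_q^q\le\|z\|_q^q+2\|w\|_q^q.\tag{14}$$

Define $r,f,b,H$ as in Lemma 5, and set

$$E=\frac{2\epsilon}{\tau\sqrt{(1-\delta)s}},\qquad G=E+\Lambda b.$$

Lemmas 3 and 4 give $\|f\|_2\le\sqrt M\,b$ and $\|Bf\|_2\le\sqrt{(1+\delta)M}\,b$. Since $z-r=f-h$,

$$\|B(z-r)\|_2\le2\epsilon+\sqrt{(1+\delta)M}\,b=\tau\sqrt{(1-\delta)s}\,G.\tag{15}$$

By (5), it follows that $H\le G$. Then (4) and (14) yield

$$mb^q-s\big((1+\Lambda)b+E\big)^q\le2\|w\|_q^q.\tag{16}$$

We next bound $G$. The condition $q<q_0$ is equivalent to $\sigma<1$, and $s(1+\Lambda)^q=m\sigma^q$.

Suppose first that $E\le(\sigma^{-1/2}-1)(1+\Lambda)b$. Then (16) gives $m(1-\sigma^{q/2})b^q\le2\|w\|_q^q$, and hence

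$$G\le\sigma^{-1/2}(1+\Lambda)b=\sqrt\sigma\Big(\frac ms\Big)^{1/q}b\le\Big(\frac2{1-\sigma^{q/2}}\Big)^{1/q}\frac{\|w\|_q}{s^{1/q}}.$$

Otherwise $(1+\Lambda)b<E\sqrt\sigma/(1-\sqrt\sigma)$, so $G\le E/(1-\sqrt\sigma)$. In both cases,

$$G\le\frac E{1-\sqrt\sigma}+\Big(\frac2{1-\sigma^{q/2}}\Big)^{1/q}\frac{\|w\|_q}{s^{1/q}}.\tag{17}$$

Finally, we bound $\|h\|_2$ by $G$. If $\|z-r\|_2\le\|z\|_2$, then $\|z-r\|_2=\sqrt sH\le\sqrt sG$. Otherwise $\|z\|_2=\sqrt sH\le\sqrt sG$. Since $z$ and $r$ both belong to $\Sigma_M$, Lemma 3 and (15) then give

$$\|r\|_2\le\frac{\|B(z-r)\|_2+\|Bz\|_2}{\sqrt{1-\delta}}\le(1+\sqrt K)\sqrt s\,G.$$

Thus $\|z-r\|_2\le(2+\sqrt K)\sqrt sG$ in either case. Also $\|f\|_2\le\sqrt Mb\le\sqrt s\Lambda b\le\sqrt sG$. Therefore

$$\|h\|_2\le\|z-r\|_2+\|f\|_2\le4\sqrt{Ks}\,G.$$

Inserting (17) proves (9). □

### 4.2 Proof of Theorem 11

*Proof* The restrictions on $j$ and the inequality $k\le s$ give $s<m\le M$. Clearly $0<\tau\le1$.

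Fix a set $T$ of $m-1$ indices. We show that the inequality in (5) holds for all $r$ supported on $T$, provided $x$ lies outside a subset of $Y$ of relative volume at most $p/\binom d{m-1}$.

If $|S\cup T|\le M$, then $z-r\in\Sigma_M$, and Lemma 3 gives the inequality for every $x$.

Suppose that $|S\cup T|>M$. Choose $J\subset S\setminus T$ with

$$|J|=M-|T|=s-k+j.$$

Then $|S\setminus J|=k-j$. Hence $V$ contains a subspace $U$ of dimension $j$ on which $(D^*u)_{S\setminus J}=0$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{Br:\operatorname{supp}r\subset T\}$. Define the linear map $\Phi x=\Pi B(D^*x)_S$, so that

$$\|\Phi x\|_2=\min_{\operatorname{supp}r\subset T}\|B((D^*x)_S-r)\|_2.\tag{18}$$

For $u\in U$, the vector $(D^*u)_S$ is supported on $J$. The sets $J$ and $T$ are disjoint, and $|J\cup T|=M$. So Lemma 3 and (10) give

$$\|\Phi u\|_2\ge\sqrt{1-\delta}\,\|(D^*u)_S\|_2\ge\theta\sqrt{1-\delta}\,\|u\|_2\qquad(u\in U).$$

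Apply Lemma 7 to the map $v\mapsto\Phi(\bar x+v)$ on $V$, with $\alpha=\theta\sqrt{1-\delta}$ and $\xi=\tau/\rho$. Outside a subset of $Y$ of relative volume at most

$$\Big(\frac{ek}j\Big)^{j/2}\Big(\frac\tau\rho\Big)^j=\frac p{\binom d{m-1}},$$

we obtain

$$\|\Phi x\|_2\ge\alpha R\xi=\tau\sqrt{1-\delta}\,(\|\bar x\|_2+R)\ge\tau\sqrt{1-\delta}\,\|(D^*x)_S\|_2.$$

By (18), this implies the required inequality.

A union bound over the $\binom d{m-1}$ sets $T$ proves the first assertion. Theorem 10 gives the second, since (8) becomes (12). □

### 4.3 Proof of Theorem 13

*Proof* Apply Theorem 11 with $M=2s$, $k=s$, $j=\lceil s/2\rceil$ and $p=e^{-s}$. Then $m=\lfloor3s/2\rfloor+1>3s/2$ and $s\le m-1\le3j$. Consequently,

$$\binom d{m-1}^{1/j}\le\Big(\frac{ed}s\Big)^3,\qquad p^{-1/j}\le e^2,\qquad\frac{ekMK}{js}\le\frac{8e}{1-\delta}.$$

Put $X=(d/s)^3/(\rho\sqrt{1-\delta})\ge1$. Since $e^5\sqrt{8e}<693$, we have $1+\Lambda\le694X$. For $q\le q_1$, it follows that

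$$\sigma\le694X\,(2/3)^{1/q_1}=\frac{694}{700}<1.$$

Hence $q<q_0$, and (9) holds. This bound on $\sigma$, together with $1/\tau\le\Lambda\le693X$, gives the assertion about $C_0$ and $C_1$. □

### 4.4 Proof of Theorem 15

*Proof* In all counterexamples, $D=I_d$ and $S=\{1,\dots,s\}$.

*Parts (i) and (ii).* In (i), we may assume $M=2s-k$, because the D-RIP of a given order implies that of every lower order. In both parts we then have $L:=M+k-s\ge s$ and $d\ge s+L$.

Take $\nu=M$, and let $Q$ be the $M\times s$ Cauchy matrix with entries $Q_{ab}=1/(a+b)$. All its minors are nonzero. Any $M$ columns of $(Q,\,-I_M)$ are therefore independent, so (6) holds for some $\gamma,\Gamma>0$.

The space $W$ of Lemma 8 is the kernel of the last $s-k$ rows of $Q$. These rows have rank $s-k$, and they keep this rank when any one column is deleted. Thus $\dim W=k$, and no coordinate vanishes identically on $W$. So there is $c>0$ such that

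$$\min_i|u_i|\ge c\|u\|_2/\sqrt s$$

on a subset of the unit ball of $W$ of relative volume greater than $p$. The numbers $c,\gamma,\Gamma$ do not depend on $\delta$.

For $\delta$ close to $1$, apply Lemma 8 with $s'=s$, and take $V=W\times\{0\}$. In (i), we have $L=s$, so (7) holds for every $q\in(0,1]$ once $c\gamma\sqrt K>\Gamma^2$. This proves (i). In (ii), we obtain

$$q^*\le\frac{\ln(L/s)}{\ln(c\gamma\sqrt K/\Gamma^2)}.$$

Conversely, Theorem 11 with $j=1$ has $m=L$. For $\delta$ close to $1$, it gives

$$q^*\ge\frac{\ln(L/s)}{\ln(1+C\sqrt K)},$$

where $C$ does not depend on $\delta$. Both denominators equal $\frac12\ln\frac1{1-\delta}+O(1)$, which proves (ii).

*Part (iii).* Fix $0<\eta<\min\{\kappa,\ t+\kappa-2,\ \lambda-t-\kappa\}$.

For the lower bound, use Theorem 11 with $j=\lceil\eta s\rceil$. Then $m/s\to t+\kappa-1-\eta>1$. Since $\binom d{m-1}\le2^d$, there is $C$, independent of $s$ and $\delta$, such that for $\delta$ close to $1$,

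$$\liminf_{s\to\infty}q^*\ge\frac{\ln(t+\kappa-1-\eta)}{\ln(1+C\sqrt K)}.\tag{19}$$

For the upper bound, take $\nu$ and $Q$ from Lemma 9, and put $L=\nu+k-s$. Then $L/s\to t+\kappa-1+\eta$, so $s\le L\le d-s$ for large $s$. The space $W$ has dimension $k$ almost surely, and its distribution is invariant under orthogonal maps of $\mathbb R^s$.

Given $Q$, draw $u$ uniformly from the unit ball of $W$. Averaged over $Q$, the direction $u/\|u\|_2$ has the law of $g/\|g\|_2$, where $g$ is standard Gaussian in $\mathbb R^s$. Now $\mathbb P(|g_1|<\eta)<\eta$. By the law of large numbers, with probability tending to one, $\|g\|_2\le2\sqrt s$ and at least $(1-\eta)s$ entries satisfy $|g_i|\ge\eta$.

By Markov's inequality and Lemma 9, for all large $s$ there is a realization of $Q$ with the following properties:

- condition (6) holds and $\dim W=k$;
- on more than the fraction $p$ of the unit ball of $W$, at least $(1-\eta)s$ entries of $u$ have magnitude at least $\eta\|u\|_2/(2\sqrt s)$.

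Apply Lemma 8 with $c=\eta/2$ and $s'=(1-\eta)s$. For $\delta$ close to $1$, it gives

$$\limsup_{s\to\infty}q^*\le\frac{\ln\big((t+\kappa-1+\eta)/(1-\eta)\big)}{\ln\big(\eta\gamma\sqrt K/(2\Gamma^2)\big)}.\tag{20}$$

Multiply (19) and (20) by $\ln\frac1{1-\delta}$, let $\delta\to1$, and then let $\eta\to0$. This proves (iii).

*Part (iv).* Theorem 11 with $j=1$ has $m=M$ and $\Lambda\le Cd^{M-1}$, where $C$ does not depend on $d$. This gives the lower bound.

For the upper bound, choose $c\in(0,1)$ such that

$$\Omega=\{a\in\mathbb R^s:\ \|a\|_2=1,\ \min_i|a_i|\ge c\}$$

has normalized surface measure greater than $p$. For large $d$, put

$$q=\frac{2s\ln(4s)}{\ln d},\qquad\zeta=(4s)^{-1/q}.$$

Choose a $\zeta$-net $a^{(1)},\dots,a^{(P)}\in\Omega$ of $\Omega$, with $P\le(3/\zeta)^s=3^s\sqrt d$.

Consider vectors $v=(u,w_1,\dots,w_P)$ with $u\in\mathbb R^s$ and $w_l\in\mathbb R^{s-1}$. Let $\mu_l$ be the mean of the entries of $w_l$, and let $\mathbf 1$ be the all-ones vector of $\mathbb R^{s-1}$. Define

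$$A_0v=\Big(u+\sum_l\mu_la^{(l)},\ w_1-\mu_1\mathbf 1,\ \dots,\ w_P-\mu_P\mathbf 1\Big).$$

Let $v$ be $(2s-3)$-sparse, and put $\xi=\|A_0v\|_2$. At most $2s$ blocks $w_l$ are nonzero, so $\xi\le(2s+2)\|v\|_2$.

For the reverse bound, note that $|\mu_l|\le\xi$ whenever $w_l$ has a zero entry. At most one block has no zero entry, because $2(s-1)>2s-3$. If $w_{l_0}$ is such a block, then $u$ has at most $s-2$ nonzero entries. At a coordinate where $u$ vanishes, the first component of $A_0v$ gives $c|\mu_{l_0}|\le(1+2s)\xi$. Thus $|\mu_l|\le(1+2s)\xi/c$ for all $l$. Moreover,

$$\|w_l\|_2\le\xi+\sqrt s\,|\mu_l|,\qquad\|u\|_2\le\xi+\sum_l|\mu_l|.$$

Summing over the nonzero blocks gives $\|v\|_2\le C(s,c)\,\xi$.

For large $d$, we have $s+(s-1)P\le d$. Take the direct sum of $A_0$ with an identity matrix to reach $d$ columns, and rescale. The resulting matrix $A$ has $\delta_M\le\delta_0$, where $\delta_0<1$ depends only on $s$ and $c$.

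Now let $x=(u,0)$ with $u/\|u\|_2\in\Omega$, and choose $a^{(l)}$ within distance $\zeta$ of $u/\|u\|_2$. Let $x'$ have first component $u-\|u\|_2a^{(l)}$, block $w_l=\|u\|_2\mathbf 1$, and zeros elsewhere. Then $Ax'=Ax$. For large $d$, the exponent $q$ is so small that $sc^q>s-3/4$, and so

$$\|x'\|_q^q\le(s\zeta^q+s-1)\|u\|_2^q=\Big(s-\frac34\Big)\|u\|_2^q<sc^q\|u\|_2^q\le\|x\|_q^q.$$

These signals fill more than the fraction $p$ of the unit ball of $V_S$. Hence $q$ is not admissible for any $\delta\ge\delta_0$, and $q^*\le2s\ln(4s)/\ln d$. □

## 5 Conclusion

The sharp condition (3) limits $\ell_q$-minimization when every signal must be recovered. For most signals in a $k$-dimensional ball satisfying (10), we proved an error bound of the same form under any $\delta_M<1$ with $M\ge2s-k+1$, for $q$ below the explicit value (12). Over all tight frames, this order is optimal. For $d\ge M+k$, the leading term of $q_0$ as $\delta_M\to1$ is optimal as well.

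Our guarantees concern global minimizers of (1), and we do not address their computation. We have also not determined the best dependence of $q_0$ on $d/s$ when $\delta_M$ is fixed and $s\to\infty$.

## References

1. Alberti, G., Bölcskei, H., De Lellis, C., Koliander, G., Riegler, E.: Lossless analog compression (2018). arXiv:1803.06887
2. Baker, C.A.: A note on sparsification by frames (2013). arXiv:1308.5249
3. Baron, D., Duarte, M.F., Wakin, M.B., Sarvotham, S., Baraniuk, R.G.: Distributed compressive sensing (2009). arXiv:0901.3403
4. Cai, T.T., Zhang, A.: Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory **60**, 122–132 (2014)
5. Candès, E.J., Eldar, Y.C., Needell, D., Randall, P.: Compressed sensing with coherent and redundant dictionaries. Appl. Comput. Harmon. Anal. **31**, 59–73 (2011)
6. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
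7. Davies, M.E., Gribonval, R.: Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory **55**, 2203–2214 (2009)
8. Foucart, S., Lai, M.-J.: Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. Appl. Comput. Harmon. Anal. **26**, 395–407 (2009)
9. Li, S., Lin, J.: Compressed sensing with coherent tight frames via $\ell_q$-minimization for $0<q\le1$. Inverse Probl. Imaging **8**, 761–777 (2014)
10. Liang, K., Zhang, C., Zhang, W.: Estimation of $q$ for $\ell_q$-minimization in signal recovery with tight frame. J. Inequal. Appl. **2023**, 156 (2023)
11. Malioutov, D.M., Çetin, M., Willsky, A.S.: Optimal sparse representations in general overcomplete bases. In: Proc. IEEE ICASSP (2004)
12. Nam, S., Davies, M.E., Elad, M., Gribonval, R.: The cosparse analysis model and algorithms. Appl. Comput. Harmon. Anal. **34**, 30–56 (2013)
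13. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
14. Sun, Q.: Recovery of sparsest signals via $\ell^q$-minimization. Appl. Comput. Harmon. Anal. **32**, 329–341 (2012)
15. Wu, Y., Verdú, S.: Rényi information dimension: fundamental limits of almost lossless analog compression. IEEE Trans. Inf. Theory **56**, 3721–3748 (2010)
16. Xu, G., Xu, Z.: On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. J. Oper. Res. Soc. China **1**, 537–541 (2013)
17. Zhang, R., Li, S.: Optimal D-RIP bounds in compressed sensing. Acta Math. Sin. **31**, 755–766 (2015)
18. Zhang, R., Li, S.: Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. Appl. Comput. Harmon. Anal. **47**, 566–584 (2019)
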